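\documentclass[aps,prb,onecolumn,nofootinbib,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\tp}{\tilde\partial}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Moat Bands on Both Sides of Flux Attachment:\\ Local Nematic Order and the Fermionic Energy Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can a flux-attached wave function be both isotropic and low in energy when the dispersion is minimal on a circle? Such moat bands are a central setting for the proposal that bosons turn into fermions and form a chiral liquid. We study scalar and Rashba moats in the plane, with a fixed, nonzero, bounded repulsion of finite range, and prove two results that assume no variational form. First, for bosons and fermions alike, an energy per particle much smaller than $1/(\ell^2\ln\ell)$ forces almost all momenta in a typical region of large size $\ell$ to lie along one axis. At low density $n$, ground states therefore have nearly perfect nematic order in regions holding a diverging number of particles. A state that is isotropic on the scale of the particle spacing costs at least $cn/\ln(1/n)$ per particle, whatever neural backbone produces it. Second, the fermionic ground-state energy per particle lies between $cn^{3/2}/\ln^3(1/n)$ and $Cn^{3/2}$. The exponent found variationally by Berg, Rudner, and Kivelson is thus exact, and the free-fermion law $n^2$ fails for arbitrarily weak repulsion. The order we prove is local; long-range order is not claimed.
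\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A variational family determines which states can be represented, and the Hamiltonian determines which of them is selected. Badalyan, Nazaryan, and Sedrakyan recently addressed the first matter for two-dimensional bosons \cite{ChernFormer}. Their ChernFormer has the form
\begin{equation}
 \Psi_B=\Psi_F\prod_{i<j}\frac{z_i-z_j}{|z_i-z_j|},
 \label{eq:CS}
\end{equation}
where $z_i$ are complex coordinates and $\Psi_F$ is a trainable antisymmetric backbone. The map is unitary, so an unrestricted backbone reaches condensates and chiral liquids alike. It preserves the potential energy but changes the kinetic energy. Representability therefore leaves open whether a flux-attached liquid is ever energetically preferred.

The moat band, whose dispersion is minimal on a circle, is the setting in which Eq.~\eqref{eq:CS} was proposed to win \cite{SKG2012,SGK2014,SGK2015}. Free fermions of density $n$ fill a thin annulus at a cost of order $n^2$ per particle, and they do not feel a scalar zero-range repulsion. Flux attachment was argued to pass most of this advantage to bosons, giving an isotropic chiral liquid with energy of order $n^2\ln^2n$ \cite{SGK2015}. This state has been studied by variational Monte Carlo \cite{Wei} and compared with condensates for interactions of nonzero range \cite{Stoof}.

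Other work points to anisotropic states. Yang and Sachdev obtained the angle-dependent scattering amplitudes on the ring \cite{YangSachdev}. From such amplitudes, Gopalakrishnan, Lamacraft, and Goldbart predicted that bosons occupy two opposite momenta, with energy of order $n^{4/3}$ \cite{GLG}. Berg, Rudner, and Kivelson constructed anisotropic crystals, and nematic Fermi seas with energy of order $n^{3/2}$ \cite{BRK}. Ruhman and Berg analyzed the competing ferromagnetic and nematic Fermi fluids \cite{RuhmanBerg}. These studies use trial states or resummed perturbation theory, so they cannot exclude a better correlated liquid of the kind a neural network might find. For fermions, we know of no earlier lower bound beyond the free-gas value.

Three questions follow. Can some backbone make an isotropic liquid competitive? What do the states of lowest energy look like? And do the fermions themselves reach the energy $n^2$ that flux attachment is meant to exploit?

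We settle the first and third, and the local part of the second, for a fixed bounded repulsion of finite range at low density. (i) Every state that is isotropic on the scale of the particle spacing, in the sense of Corollary~\ref{cor}, has energy at least $cn/\ln(1/n)$ per particle. This is far above the ground-state energy. (ii) Low-energy states have nearly perfect nematic order up to distances $n^{-2/3}$ for bosons and $n^{-3/4}$ for fermions, apart from logarithms. Both lengths greatly exceed the spacing $n^{-1/2}$. (iii) The fermionic ground-state energy per particle is $n^{3/2+o(1)}$.

The mechanism is geometric. A particle of energy $\delta^2$ extends over a length $1/\delta$ along its momentum. Nearby particles with different axes must cross, and we show that crossings cost energy in every state. The proofs borrow several ideas. We trade kinetic energy for a softer interaction, as in Dyson's lemma \cite{Dyson,LSS} and in local exclusion bounds \cite{LPS}. We use the fact that two points on a circle are determined by a nonzero sum, as in the work of Fefferman and C\'ordoba \cite{Fefferman,Cordoba}. The splitting by angular separation and the parabolic rescaling come from Fourier restriction theory \cite{TVV,BG}.

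Section~\ref{sec:model} defines the models and states the results. Section~\ref{sec:cross} quantifies the cost of a crossing. Sections~\ref{sec:order} and \ref{sec:fermi} prove the two theorems, and Sec.~\ref{sec:discussion} discusses their scope. The appendices prove two analytic lemmas and give the trial states.

\section{Particles in a moat band}
\label{sec:model}

\subsection{The Hamiltonian}

We set the radius of the moat to one and consider
\begin{equation}
 H=\sum_{i=1}^N h(p_i)+\sum_{i<j}v(x_i-x_j),\qquad x_i\in\R^2,\quad p_i=-\ii\nabla_i .
\end{equation}
Throughout, $v\geq0$ is even, bounded, compactly supported, and not zero almost everywhere. It may be arbitrarily weak. The dispersion is any one of
\begin{equation}
 h=(|p|-1)^2,\qquad h=(|p|^2-1)^2,\qquad h=(D-1)^2,\quad
 D=\begin{pmatrix}0&p_y+\ii p_x\\ p_y-\ii p_x&0\end{pmatrix}.
 \label{eq:models}
\end{equation}
The first two act on scalar functions ($d=1$). The third is the two-component Rashba Hamiltonian ($d=2$), with both bands retained. Write $\theta(p)$ for the polar angle and $e_\theta=(\cos\theta,\sin\theta)$. The lower Rashba band has spinor $u(p)=(1,-\ii\ee^{\ii\theta(p)})/\sqrt2$. In the scalar models we put $u=1$.

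Let $E_B(N,L)$ and $E_F(N,L)$ be the infima of $\langle H\rangle$ over normalized symmetric and antisymmetric states in which every particle is confined to $[-L/2,L/2]^2$. The density is $n=N/L^2$. Positive constants $c,C$ may depend on $v$ and on the model, and may change from line to line.

\subsection{Measuring local order}

Fix a real Schwartz function $w$ with $\|w\|_2=1$ whose Fourier transform is supported in the unit disk. The windows $w_z(x)=w(x/\ell-z)$, $z\in\mathbb Z^2$, satisfy $\sum_zw_z^2=1$ by Poisson summation. For each particle we measure first its window and then its momentum. Thus the event ``window $z$, momentum in $A$'' has the one-particle operator $w_z1_A(p)w_z$. With $\EE$ denoting the average over outcomes, define
\begin{equation}
 Q_\ell(\Psi)=\frac1N\,\EE\sum_z\Bigl|\sum_{i\text{ in window }z}\ee^{2\ii\theta(p_i)}\Bigr| .
\end{equation}
This is the local nematic order parameter. It equals one when the momenta in each window share an axis. The axis may depend on the window and on the outcome, so a rotationally invariant superposition of ordered states still counts as ordered. If each occupied window holds $m$ particles with independent uniform directions, then $Q_\ell\leq m^{-1/2}$.

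\subsection{The results}

\begin{theorem}[Low energy forces local order]
\label{thm:order}
Let $h$ and $v$ be as above. For every $\eta>0$ there are $C_\eta$ and $\ell_\eta$ such that, for all $N$, all $\ell\geq\ell_\eta$, and every normalized symmetric or antisymmetric state on the plane,
\begin{equation}
 Q_\ell(\Psi)\geq1-\eta-C_\eta\,\ell^2\ln\ell\;\frac{\langle H\rangle}{N}.
\end{equation}
\end{theorem}

\begin{theorem}[The fermionic exponent]
\label{thm:fermi}
Let $h$ and $v$ be as above. For all sufficiently small $n$, all $L\geq L_0(n)$, and $N=nL^2$,
\begin{equation}
 \frac{c\,n^{3/2}}{\ln^3(1/n)}\leq\frac{E_F(N,L)}{N}\leq C\,n^{3/2}.
\end{equation}
\end{theorem}

The lower bound is the new part of Theorem~\ref{thm:fermi}. The upper bound, and the bosonic estimate $E_B/N\leq Cn^{4/3}$, follow from the constructions of Ref.~\cite{BRK} and are checked in Appendix~\ref{app:trial}. Together with Theorem~\ref{thm:order}, they give the following.

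\begin{corollary}
\label{cor}
(a) Consider states with energy at most a fixed multiple of $E_B(N,L)$ or $E_F(N,L)$, with $L\geq L_0(n)$. Then $Q_\ell\to1$ as $n\to0$ and $\ell\to\infty$, provided that $\ell\sqrt{\ln(1/n)}$ is $o(n^{-2/3})$ for bosons or $o(n^{-3/4})$ for fermions.

(b) Fix $A>0$. For small $n$, every bosonic or fermionic state with $Q_\ell\leq1/2$ at $\ell=An^{-1/2}$ has $\langle H\rangle/N\geq c_A\,n/\ln(1/n)$.
\end{corollary}

In part (a), the mean population $n\ell^2$ of a window can be as large as $n^{-1/3+\epsilon}$ for bosons and $n^{-1/2+\epsilon}$ for fermions, for any $\epsilon>0$. Part (b) applies to Eq.~\eqref{eq:CS} with any number of determinants and any backflow.

\section{What does a crossing cost?}
\label{sec:cross}

\subsection{Two particles}

Choose a smooth, odd, nondecreasing function $\sigma$ with $|\sigma(t)|\leq|t|$, equal to $t$ for $|t|\leq1/4$ and constant for $t\geq1/2$. Put $S=\sigma(|p|-1)$ in the scalar models and $S=\sigma(D-1)$ in the Rashba model. The symbol $S$ is smooth, all its derivatives are bounded, and
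\begin{equation}
 \sigma(|p|-1)^2\leq S^2\leq h .
 \label{eq:S}
\end{equation}
We write $S_j$ when it acts on particle $j$. We also fix a smooth cutoff $0\leq\beta\leq1$ equal to one on $[0,1]$ and zero on $[2,\infty)$.

A pair has positions $x,y$ and momenta $p,q$. We use
\begin{gather*}
 X=\tfrac12(x+y),\quad r=x-y,\quad K=p+q,\quad k=\tfrac12(p-q),\\
 s=\sigma(|p|-1),\quad s'=\sigma(|q|-1).
\end{gather*}
A pair is \emph{on shell} when $s=s'=0$. Two-particle functions are identified with their Fourier transforms.

A \emph{cell} $\gamma$ is a rectangle of length $1/\delta$ along a unit vector $e$, of width $\varphi/\delta$, and with center $x_\gamma$. It carries two closed arcs of directions $I'$ and $J'$. Define
\begin{gather*}
 |x|_\gamma=\delta|(x-x_\gamma)\cdot e|+\frac\delta\varphi|(x-x_\gamma)\cdot e^\perp|,\qquad
 \omega_\gamma(x)=(1+|x|_\gamma)^{-3},\\
 \|E\|_{(m)}=\|(1+|x|_\gamma+|y|_\gamma)^mE\|_2 .
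\end{gather*}
For a function $a(K)$ with inverse Fourier transform $\check a(X)$, put $\|a\|_{(m)}=\|(1+|X|_\gamma)^m\check a\|_2$. When $x_\gamma=0$, these are equivalent to momentum-space Sobolev norms built from the scaled derivatives $\tp=(\delta\partial_\parallel,\delta\varphi^{-1}\partial_\perp)$. If $\delta\leq\varphi^2\leq1$, direct differentiation gives
\begin{equation}
 |\tp^\alpha s|\leq C_\alpha\delta\qquad\text{for }\alpha\neq0,\quad |p-e|\leq C\varphi .
 \label{eq:ds}
\end{equation}
For $\varphi=1$ this holds for all $p$.

A \emph{probe} is a $\mathbb C^d\otimes\mathbb C^d$-valued function $f$ with $|f|\leq Cv$, such that $f(x-y)$ has the exchange symmetry of the particles. Its form factor is
\[
 g(p,q)=\langle u(p)\otimes u(q),\hat f(k)\rangle .
\]
We need two kinds of cell.

\emph{Wide cells, for either statistics.} Here $\varphi=1$ and $\kappa(k)=1$. The arcs and the probe are fixed, and neither $\sin(\theta-\theta')$ nor $g(e_\theta,e_{\theta'})$ vanishes on $I'\times J'$. Constants may depend on these choices.

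\emph{Narrow cells, for fermions.} Here $\delta^{1/3}\leq\varphi\leq\varphi_0$. The arcs are at least $\varphi/8$ apart and lie in an arc of length $2\varphi$ containing $e$. For a unit vector $e_0$ within angle $\varphi_0$ of $e$, we take
\begin{equation}
 f(r)=v(r)\,(r\cdot e_0^\perp)\,u(e_0)\otimes u(e_0),\qquad \kappa(k)=\beta\Bigl(\frac{|k|}{C_0\varphi}\Bigr).
 \label{eq:probe}
\end{equation}
The constant $C_0\geq4$ is fixed in Appendix~\ref{app:pauli}, and $\varphi_0$ is then fixed sufficiently small.

\begin{lemma}[Two-body decomposition]
\label{lem:two}
Let $\delta$ be sufficiently small and $\lambda=\ln(1/\delta)$. For a wide or narrow cell, let $E$ be supported where
\[
 ||p|-1|\leq2\delta,\quad||q|-1|\leq2\delta,\quad\theta(p)\in I',\quad\theta(q)\in J'.
\]
Let $\mathcal P$ be particle exchange, multiplied by $-1$ for fermions. Then
\begin{equation}
 E+\mathcal PE=a(K)\kappa(k)\hat f(k)+S_1F_1+S_2F_2,
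 \label{eq:decomp}
\end{equation}
where
\begin{equation}
 \|a\|_{(3)}\leq C\delta^{-1}\varphi^{-1/2}\|E\|_{(6)},\qquad
 \|F_j\|_{(3)}\leq C\delta^{-1}\lambda^{1/2}\|E\|_{(6)} .
 \label{eq:bounds}
\end{equation}
The function $a$ is supported in $\{e_\theta+e_{\theta'}:\theta\in I',\theta'\in J'\}$. For narrow cells the constants are uniform, and $F_j$ is supported where $|p-e|,|q-e|\leq3C_0\varphi$.
\end{lemma}

The proof is in Appendix~\ref{app:two}. Pairing Eq.~\eqref{eq:decomp} with a wave function expresses the amplitude for a crossing through one term controlled by the repulsion and two controlled by the kinetic energy.

\subsection{From two particles to many}

Summing over all pairs would use the kinetic energy of each particle many times. We avoid this by measuring the other particles and giving a pair less weight when its cell is crowded. The measurement is only a device in the proof. It is specified by positive one-particle operators that sum to the identity, and it is applied to every particle.

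\begin{lemma}[Sharing the kinetic energy]
\label{lem:many}
For each $\gamma$ in a countable family, let $\Pi_\gamma/2$, $\Pi'_\gamma/2$, and $\Gamma_\gamma/Z$ be the operators of three disjoint events of one such measurement. Let $\nu_\gamma,\nu'_\gamma,\tau_\gamma$ count the particles found in these events. Suppose that $\sum_\gamma\Gamma_\gamma\leq C_*$ and $0<\varphi\leq1$. Suppose also that, for a positive quadratic form $\mathcal V$ and a number $b_*\geq0$,
\begin{equation}
 \sum_\gamma W_\gamma\langle\psi,\Pi_\gamma\otimes\Pi'_\gamma\psi\rangle
 \leq\mathcal V[\psi]+b_*\sum_\gamma W_\gamma\langle S_1\psi,\Gamma_\gamma\otimes\Gamma_\gamma S_1\psi\rangle
 \label{eq:hyp}
\end{equation}
for all weights $0\leq W_\gamma\leq\varphi$ and all two-particle states of the given statistics. Then every normalized $N$-particle state of that statistics obeys
\begin{equation}
 4\sum_\gamma\EE\frac{\nu_\gamma\nu'_\gamma}{\varphi^{-1}+\tau_\gamma}
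 \leq N(N-1)\mathcal V_{12}[\Psi]+C_*b_*Z\langle H\rangle ,
 \label{eq:many}
\end{equation}
where $\mathcal V_{12}$ acts on particles $1$ and $2$.
\end{lemma}

\begin{proof}
Measure particles $3,\ldots,N$ and put $W_\gamma=(\varphi^{-1}+\tau_\gamma)^{-1}$, counting only those particles. Each outcome leaves particles $1,2$ in a mixture of states of the same statistics, so Eq.~\eqref{eq:hyp} applies. Average over outcomes and multiply by $N(N-1)$. A particle counted by $\nu_\gamma$ or $\nu'_\gamma$ is not counted by $\tau_\gamma$, so the left side becomes that of Eq.~\eqref{eq:many}.

In the last term, $S_1\Psi$ retains its symmetry in particles $2,\ldots,N$. The factor $N-1$ can therefore be replaced by a sum over which of them plays the role of particle $2$. This sum is $Z$ times the operator representing $\tau/(\varphi^{-1}+\tau-1)$, where $\tau$ counts the third event among particles $2,\ldots,N$. The ratio is read as zero when $\tau=0$, and it never exceeds one. The term is thus at most $b_*ZN\sum_\gamma\langle S_1\Psi,(\Gamma_\gamma)_1S_1\Psi\rangle\leq C_*b_*Z\langle H\rangle$.
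\end{proof}

\section{Why low-energy states are nematic}
\label{sec:order}

We now prove Theorem~\ref{thm:order}. Fix $0<\eta<1/2$ and put $\delta=2/\ell$. Constants in this section may depend on $\eta$.

\subsection{Crossings at a fixed angle}

Take unit vectors $p_0\neq\pm q_0$, put $k_0=(p_0-q_0)/2$, and let
\[
 \Phi(r)=\ee^{\ii k_0\cdot r}u(p_0)\otimes u(q_0)\pm\ee^{-\ii k_0\cdot r}u(q_0)\otimes u(p_0),
\]
with the sign of the statistics. For the probe $f=v\Phi$, the form factor $g(p_0,q_0)$ is a positive multiple of $\int v|\Phi|^2$. This is positive because $\Phi$ is real analytic and not identically zero.

Divide the circle into $M$ equal arcs. Call a pair $(I,J)$ \emph{transversal} if $|\sin(\theta-\theta')|\geq\eta$ somewhere on $I\times J$. By continuity and compactness, we can fix $M=M(\eta)$ so that the threefold enlargements $I',J'$ of every transversal pair admit a probe that makes them the arcs of a wide cell.

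Call an outcome \emph{good} if $||p|-1|\leq\delta$. For a transversal pair, let $\Pi_z$ and $\Pi'_z$ be the operators for a good outcome in window $z$ with direction in $I$ and $J$, respectively. Center a wide cell at $\ell z$, with weight $\omega_z$. Then $\sum_z\omega_z\leq C$.

Let $\psi$ be a two-particle state with $\mathcal P\psi=\psi$, and put $E=(\Pi_z\otimes\Pi'_z)\psi$. Multiplication by $w_z$ shifts momenta by at most $1/\ell$. For large $\ell$, therefore, $E$ has the support required in Lemma~\ref{lem:two}. Moreover, $E$ equals $w_z\otimes w_z$ times a function of squared norm $\langle E,\psi\rangle$, so $\|E\|_{(6)}^2\leq C\langle E,\psi\rangle$. Pair Eq.~\eqref{eq:decomp} with $\psi$ and use the Cauchy--Schwarz inequality, with $|f|\leq Cv$. This gives
\begin{equation}
 \langle\psi,\Pi_z\otimes\Pi'_z\psi\rangle\leq
 C\ell^2\int\omega_z(X)v(r)|\psi|^2
 +C\ell^2\ln\ell\,\langle S_1\psi,\omega_z\otimes\omega_zS_1\psi\rangle .
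 \label{eq:wide}
\end{equation}
The $S_2$ contribution equals the $S_1$ contribution by symmetry.

Now toss a fair coin for each particle. On heads, perform the window and momentum measurement. On tails, perform a measurement with outcomes labeled by $z$, together with one unused outcome. Choose it so that the overall operator of label $z$ is $\omega_z/Z$, for a large constant $Z$. Equation~\eqref{eq:wide} implies Eq.~\eqref{eq:hyp} with $\varphi=1$, $\Gamma_z=\omega_z$, and $\mathcal V[\psi]=C\ell^2\int v|\psi|^2$. Lemma~\ref{lem:many} gives
\begin{equation}
 \sum_z\EE\frac{\nu_z\nu'_z}{1+\tau_z}\leq C\ell^2\ln\ell\,\langle H\rangle .
\end{equation}
For any $t>0$,
\[
 \min(\nu_z,\nu'_z)\leq\frac{\nu_z\nu'_z}{4t(1+\tau_z)}+t(1+\tau_z).
\]
We sum this over the at most $N$ windows with $\nu_z\geq1$ and use $\sum_z\tau_z\leq N$.

Let $N_{z,I}$ be the number of good outcomes in window $z$ and arc $I$ when all particles undergo the window and momentum measurement. The counts $\nu_z,\nu'_z$ have the same distribution as those obtained by keeping each such outcome independently with probability $1/2$. Each of $\min(N_{z,I},N_{z,J})$ disjoint pairs survives with probability $1/4$. Taking $t=\eta/M^2$ and summing over transversal pairs, we obtain
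\begin{equation}
 \EE\sum_{(I,J)}\sum_z\min(N_{z,I},N_{z,J})\leq8\eta N+C\ell^2\ln\ell\,\langle H\rangle .
 \label{eq:minority}
\end{equation}

\subsection{One axis in each window}

In each window choose a most populated arc $I$ and an angle $\theta_*\in I$. If $J$ is not transversal to $I$, then $|\ee^{2\ii\theta}-\ee^{2\ii\theta_*}|\leq2\eta$ for all $\theta\in J$. If $J$ is transversal to $I$, then $N_{z,J}=\min(N_{z,I},N_{z,J})$, and Eq.~\eqref{eq:minority} bounds the total number of these particles.

An outcome that is not good can come only from the part of the state with $||p|-1|>1/\ell$. By Eq.~\eqref{eq:S}, the expected number of such outcomes is at most $\ell^2\langle H\rangle$. Each exceptional particle of either kind lowers the sum defining $Q_\ell$ by at most two. Hence
\[
 Q_\ell\geq1-18\eta-C\ell^2\ln\ell\,\langle H\rangle/N .
\]
Replacing $\eta$ by $\eta/18$ proves Theorem~\ref{thm:order}. \qed

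\section{The energy of the fermions}
\label{sec:fermi}

Aligned particles avoid wide crossings, so the lower bound in Theorem~\ref{thm:fermi} must come from small angles. The fermionic interaction at angle $\varphi$ is suppressed by $\varphi^2$. We will show that it still restricts the density of particles with energy below $\delta^2$ at all angles down to $\delta^{1/3}$. At that angle the Pauli principle takes over and limits the density to order $\delta^{4/3}$.

\subsection{Softening the repulsion}

For the probe and cutoff in Eq.~\eqref{eq:probe}, define
\begin{equation}
 (\mathcal A\psi)(K)=1_{\{0\leq2-|K|\leq\varphi^2\}}\int\kappa(k)\,\hat f(k)^\dagger\psi(K,k)\,\dd k .
\end{equation}

\begin{lemma}
\label{lem:pauli}
For every antisymmetric $N$-particle state, uniformly in $\varphi\leq\varphi_0$ and $e_0$,
\[
 N(N-1)\|\mathcal A_{12}\Psi\|^2\leq C\langle H\rangle .
\]
\end{lemma}

This is proved in Appendix~\ref{app:pauli}. It shows that short-distance correlations cannot remove the interaction between nearly parallel fermions for free.

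\subsection{Crossings at every small angle}

Let $\delta$ be small and $L\geq1/\delta$. Take $\varphi_0$ of the form $2\pi2^{-j_0}$. We use the scales $\varphi=\varphi_0,\varphi_0/2,\ldots,\varphi_*$, where $\delta^{1/3}\leq\varphi_*<2\delta^{1/3}$. There are $O(\lambda)$ scales. Dyadic arcs and intervals are half-open. The dyadic arcs of length $\varphi_0$ are called \emph{roots}, and each root uses the probe \eqref{eq:probe} with $e_0$ at its midpoint.

Let $\theta$ run over a grid of spacing $\varphi_*/32$. Choose real functions $\alpha_\theta$ on the circle, supported within $\varphi_*/32$ of $\theta$, with $\sum\alpha_\theta^2=1$ and $j$th derivatives $O(\varphi_*^{-j})$. Put
\[
 m_\theta(p)=\beta\bigl(||p|-1|/\delta\bigr)\,\alpha_\theta(\theta(p)).
\]
Tile the plane by squares $B$ of side $1/\delta$ and center $x_B$. Keep the $O(L^2\delta^2)$ squares that meet the disk $|x|\leq AL$, where $A$ is a large constant. At scale $\varphi$, let $Y$ run over the dyadic subintervals of $[-1,1)$ of length $2\varphi/\varphi_0$. For an arc $I$, define
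\begin{equation}
 \Pi(B,Y,I)=\sum_{\theta\in I}m_\theta1_{T_\theta}m_\theta,\qquad
 T_\theta=\{x\in B:\delta(x-x_B)\cdot e_\theta^\perp\in Y\}.
 \label{eq:tubes}
\end{equation}
Thus $\theta$ is the direction of a particle and $Y$ locates its line inside $B$.

A cell at scale $\varphi$ is a quadruple $\gamma=(B,Y,I,J)$. Here $I,J$ are dyadic arcs of length $\varphi/4$ in one root, separated by $\varphi/4$ or $\varphi/2$. Let $e_\gamma$ point to the midpoint of $I$, let $x_\gamma=x_B+\delta^{-1}y_Ye_\gamma^\perp$ with $y_Y$ the midpoint of $Y$, and enlarge the arcs by $\varphi/32$ on each side to obtain $I',J'$. This is a narrow cell. Put
\[
 \Pi_\gamma=\Pi(B,Y,I),\qquad\Pi'_\gamma=\Pi(B,Y,J),\qquad\Gamma_\gamma=\Theta_\gamma\omega_\gamma\Theta_\gamma,
\]
where $\Theta_\gamma$ projects onto $|p-e_\gamma|\leq3C_0\varphi$.

For fixed $(I,J)$, a translate of the cell rectangle contains $O(1)$ centers, so $\sum_{B,Y}\omega_\gamma\leq C$. The momentum sets for different $(I,J)$ have bounded overlap. Hence $\sum_\gamma\Gamma_\gamma\leq C$ at each scale.

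We use one measurement for all scales. Its \emph{line outcomes} $(B,Y,\theta)$, with $Y$ at the finest scale, have operators $\frac12m_\theta1_{T_\theta}m_\theta$. Its \emph{crowding outcomes}, one for each cell of each scale, have operators $\Gamma_\gamma/Z$ with $Z=C\lambda$. Each family sums to at most $1/2$, and one unused outcome completes the measurement. In the notation of Lemma~\ref{lem:many}, we claim that at every scale
\begin{equation}
 \sum_{\gamma\text{ at scale }\varphi}\EE\frac{\nu_\gamma\nu'_\gamma}{\varphi^{-1}+\tau_\gamma}
 \leq C\delta^{-2}\lambda^2\langle H\rangle .
 \label{eq:narrow}
\end{equation}

To prove this, let $\psi$ be an antisymmetric two-particle state. Put $E_\gamma=(\Pi_\gamma\otimes\Pi'_\gamma)\psi$ and $\pi_\gamma=\langle E_\gamma,\psi\rangle$. Then
\[
 E_\gamma=\sum_{\theta\in I,\,\theta'\in J}(m_\theta\otimes m_{\theta'})\,\psi_{\theta\theta'},\qquad
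 \psi_{\theta\theta'}=1_{T_\theta\times T_{\theta'}}(m_\theta\otimes m_{\theta'})\psi,
\]
and $\sum\|\psi_{\theta\theta'}\|^2=\pi_\gamma$. Each $T_\theta$ that occurs lies in $\{|x|_\gamma\leq C\}$. The symbols $m_\theta\otimes m_{\theta'}$ have bounded overlap. Their $\tp$ derivatives are bounded, by Eq.~\eqref{eq:ds} and $\delta/\varphi\leq\varphi_*$. The Leibniz rule therefore gives $\|E_\gamma\|_{(6)}^2\leq C\pi_\gamma$.

Apply Lemma~\ref{lem:two} to each $E_\gamma$, and put $\mathcal X=\sum W_\gamma\pi_\gamma$ for weights $0\leq W_\gamma\leq\varphi$. The functions $a_\gamma$ for different $(I,J)$ have supports of bounded overlap, all inside $0\leq2-|K|\leq\varphi^2$. For fixed $(I,J)$ we use
\[
 \Bigl|\sum W_\gamma\check a_\gamma\Bigr|^2\leq\Bigl(\sum\omega_\gamma\Bigr)\sum W_\gamma^2\frac{|\check a_\gamma|^2}{\omega_\gamma}.
\]
For the sum over the cells of any root, it follows that
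\[
 \Bigl\|\sum W_\gamma a_\gamma\Bigr\|^2\leq C\sum W_\gamma^2\|a_\gamma\|_{(3)}^2
 \leq\frac{C}{\delta^2\varphi}\sum W_\gamma^2\pi_\gamma\leq\frac{C\mathcal X}{\delta^2}.
\]
Pair each decomposition with $\psi$ and sum with the weights. The support of $F_j$ allows us to insert $\Theta_\gamma\otimes\Theta_\gamma$. The Cauchy--Schwarz inequality then gives
\[
 \mathcal X\leq\frac{C\mathcal X^{1/2}}{\delta}\biggl[\Bigl(\sum_{\rm roots}\|\mathcal A\psi\|^2\Bigr)^{1/2}
 +\Bigl(\lambda\sum W_\gamma\langle S_1\psi,\Gamma_\gamma\otimes\Gamma_\gamma S_1\psi\rangle\Bigr)^{1/2}\biggr].
\]
This yields Eq.~\eqref{eq:hyp} with $\mathcal V[\psi]=C\delta^{-2}\sum_{\rm roots}\|\mathcal A\psi\|^2$ and $b_*=C\delta^{-2}\lambda$. Lemmas~\ref{lem:many} and \ref{lem:pauli} prove Eq.~\eqref{eq:narrow}.

\subsection{How many particles avoid crossing?}

We may assume $\langle H\rangle\leq N\delta^2/4$, since otherwise the bound below already holds. By Eq.~\eqref{eq:S}, a particle then has $||p|-1|>\delta$ with probability at most $1/4$. For a normalized one-particle function $\phi$ supported in the box, commuting $x$ through $m_\theta$ gives
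\[
 \sum_\theta\||x|m_\theta\phi\|^2\leq L^2+C\delta^{-2}\leq CL^2 .
\]
By Chebyshev's inequality, a sufficiently large $A$ makes the omitted squares carry weight at most $1/4$. The number $N_{\rm line}$ of line outcomes therefore satisfies
\begin{equation}
 \EE N_{\rm line}\geq N/4 .
 \label{eq:line}
\end{equation}

For each outcome of the $N$-particle measurement, we sort the lines with a tree. A node at scale $\varphi$ is a triple $(B,Y,U)$, where $U$ consists of two adjacent dyadic arcs of length $\varphi/2$. It contains the line outcomes with square $B$, interval inside $Y$, and direction in $U$. The initial nodes have $Y=[-1,1)$ and $U$ a root.

At a node with $\varphi>\varphi_*$, split $U$ into four consecutive quarters. The nonadjacent pairs $(1,3)$, $(1,4)$, $(2,4)$ define three cells, which we call \emph{selected}. Discard a less populated quarter from each pair. The remaining quarters lie in two adjacent quarters, whose union we call $U'$. The two children are $(B,Y',U')$, with $Y'$ either half of $Y$. The number of particles in the node but in neither child is at most the sum of $\min(\nu_\gamma,\nu'_\gamma)$ over the three cells. Consequently,
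\begin{equation}
 N_{\rm line}\leq\sum_{\gamma\text{ selected}}\min(\nu_\gamma,\nu'_\gamma)+\sum_{\rm leaves}\mu,
 \label{eq:tree}
\end{equation}
where $\mu$ is the population of a leaf at scale $\varphi_*$. No cell is selected twice. Since each node has two children, there are at most $CL^2\delta^2/\varphi$ nodes at scale $\varphi$.

For the selected cells we use
\[
 \min(\nu_\gamma,\nu'_\gamma)\leq\frac{4\nu_\gamma\nu'_\gamma}{\varphi^{-1}+\tau_\gamma}+\frac{\varphi^{-1}+\tau_\gamma}{16}.
\]
The sum of $\tau_\gamma$ over all cells and scales is at most $N$. The sum of $\varphi^{-1}$ over selected cells is at most $CL^2\delta^2\sum_\varphi\varphi^{-2}\leq CL^2\delta^{4/3}$. Summing Eq.~\eqref{eq:narrow} over scales gives
\begin{equation}
 \EE\sum_{\gamma\text{ selected}}\min(\nu_\gamma,\nu'_\gamma)
 \leq C\delta^{-2}\lambda^3\langle H\rangle+\frac N{16}+CL^2\delta^{4/3}.
 \label{eq:selected}
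\end{equation}

For the leaves we use the Pauli principle. The event operator $\Pi$ of any possible leaf satisfies
\[
 \Tr\Pi\leq C(\varphi_*\delta^{-2})(\varphi_*\delta)\leq d_*,\qquad d_*=C/\varphi_* .
\]
On antisymmetric functions, $\sum_{j\geq2}\Pi_j\leq\Tr\Pi$. Hence $\EE\mu(\mu-1)\leq d_*\EE\mu$. Every integer $\mu\geq0$ obeys
\[
 \mu\leq1+32d_*+\frac{\mu(\mu-1)}{32d_*}.
\]
The actual leaves depend on the outcome, so we sum the last term over all possible leaves. Each line outcome belongs to at most two of these. The other terms are summed only over the actual leaves. Thus
\begin{equation}
 \EE\sum_{\rm leaves}\mu\leq CL^2\delta^{4/3}+\frac N{16}.
 \label{eq:leaves}
\end{equation}

Equations~\eqref{eq:line}--\eqref{eq:leaves} combine to give
\begin{equation}
 \frac N8\leq C\delta^{-2}\ln^3(1/\delta)\,\langle H\rangle+CL^2\delta^{4/3}.
\end{equation}
Choose $\delta=cn^{3/4}$, with $c$ so small that the last term is at most $N/16$. Then $\langle H\rangle\geq cNn^{3/2}/\ln^3(1/n)$. With Appendix~\ref{app:trial}, this proves Theorem~\ref{thm:fermi}. \qed

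\section{Discussion and outlook}
\label{sec:discussion}

The case for an isotropic flux-attached liquid in a moat band has two steps. Fermions should evade the repulsion while filling the whole ring, and bosons should inherit this low energy. For a fixed repulsion of nonzero finite range, both steps fail in the dilute limit. The fermionic exponent is $3/2$, and low energy forces local alignment for either statistics.

For neural wave functions, this supplies a test that does not require a known target state. If a ChernFormer comes within a fixed factor of the dilute ground-state energy, its $Q_\ell$ must approach one on the scales in Corollary~\ref{cor}. Added capacity cannot make a locally isotropic state competitive.

The limits of the results should be kept in view. The constants depend on $v$, and the density is taken small after $v$ is fixed. Scalar fermions with a strictly zero-range interaction are free and are not covered. The theorems do not address intermediate densities or lattices. They also do not exclude a flux-attached state that is itself nematic, or topological order that coexists with alignment.

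Several questions remain open here. The factor $\ln^3(1/n)$ in Theorem~\ref{thm:fermi} is probably an artifact of treating the angular scales separately. The parameter $Q_\ell$ does not distinguish one occupied patch of the ring from two opposite patches, so it does not decide between the ferromagnetic and nematic fluids of Ref.~\cite{RuhmanBerg}. Finally, proving that the axis stays correlated over infinite distances would require control of its long-wavelength fluctuations.

\appendix

\section{Proof of the two-body decomposition}
\label{app:two}

We prove Lemma~\ref{lem:two}. Translate so that $x_\gamma=0$. Near the shell, let $P$ be the projection onto $u(p)\otimes u(q)$. Put $\varrho^2=S_1^2+S_2^2$. The matrices $S_1,S_2$ commute, and
\begin{equation}
 1=\sum_{j=1}^2S_j\,(S_j\varrho^{-2})
 \label{eq:divide}
\end{equation}
wherever $\varrho$ is invertible. Near the shell, $S_1=s$ and $S_2=s'$ on the range of $P$, while $\varrho\geq c$ on its complement. Equation~\eqref{eq:divide} therefore writes $(1-P)E$ as $\sum S_jF_j$ with $\|F_j\|_{(3)}\leq C\|E\|_{(3)}$. It remains to treat $E=E_0\,u\otimes u$ with scalar $E_0$.

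\emph{Coordinates.} A triangle is determined by its base, its other two side lengths, and its orientation. Hence $(K,s,s')$ are coordinates near the shell on each of the two sheets $p\times q>0$ and $p\times q<0$. The support of $E$ lies on one sheet, and near it
\begin{equation}
 \dd p\,\dd q=\frac{\dd K\,\dd s\,\dd s'}{|\sin(\theta(p)-\theta(q))|}\asymp\varphi^{-1}\dd K\,\dd s\,\dd s' .
 \label{eq:jac}
\end{equation}

For a wide cell this is a fixed smooth chart. For a narrow cell, write $p=e+(\varphi^2\xi_\parallel,\varphi\xi_\perp)$, and likewise $q$ in terms of $\xi'$. Then
\[
 s/\varphi^2=\xi_\parallel+\tfrac12\xi_\perp^2+O(\varphi^2)
\]
in $C^\infty$ on bounded sets. Near the support of $E$, the variables $\xi,\xi'$ are bounded and $|\xi_\perp-\xi'_\perp|\geq c$. The map $(\xi,\xi')\mapsto(\xi+\xi',s/\varphi^2,s'/\varphi^2)$ thus has Jacobian bounded away from zero. It and its inverse have uniformly bounded derivatives on a neighborhood of fixed size. In these variables $\tp=\varepsilon\partial$, where $\varepsilon=\delta/\varphi^2\leq\delta^{1/3}$. In both cases, therefore, the norms $\|\cdot\|_{(m)}$ are equivalent, apart from the constant scale of the measure, to ordinary Sobolev norms in
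\[
 \Lambda=(K_\parallel/\delta,\ \varphi K_\perp/\delta),\qquad t=(s,s')/\delta .
\]

\emph{The form factor.} For the probe \eqref{eq:probe},
\[
 \hat f(k)=-\ii c\Bigl[\int v(r)(r\cdot e_0^\perp)(k\cdot r)\,\dd r+O(|k|^3)\Bigr]u(e_0)\otimes u(e_0).
\]
Near the support of $E$, $|k|\asymp\varphi$ and $k$ points within $O(\varphi_0)$ of $\pm e_0^\perp$. Since $\int v(r)(r\cdot e_0^\perp)^2\dd r\geq c$, a small $\varphi_0$ ensures $|g|\asymp\varphi$. Also $|\tp^\alpha g|\leq C\varphi$, because $\delta/\varphi\leq\varphi$. Both statements hold for wide cells by assumption. Thus $G=E_0/g$ obeys $\|G\|_{(6)}\leq C\varphi^{-1}\|E\|_{(6)}$.

\emph{Division near the shell.} Define $a(\Lambda)=G(\Lambda,0)$ and
\[
 G_j=\beta(|t|)\int_0^1(\partial_{t_j}G)(\Lambda,\vartheta t)\,\dd\vartheta+[1-\beta(|t|)]\frac{t_j}{|t|^2}\,G .
\]
Then $G=a\beta(|t|)+t_1G_1+t_2G_2$. The embedding $H^2(\R^2_t;L^2_\Lambda)\subset L^\infty_tL^2_\Lambda$ bounds the $H^3$ norms of $a$ and $G_j$ by the $H^6$ norm of $G$. The functions $a\beta$ and $G_j$ are supported within bounded $(\Lambda,t)$ distance of the support of $G$. They therefore stay in the chart when $\delta$ is small.

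Returning to the original variables with Eq.~\eqref{eq:jac}, we find
\[
 \|a\|_{(3)}\leq C\delta^{-1}\varphi^{1/2}\|G\|_{(6)}\leq C\delta^{-1}\varphi^{-1/2}\|E\|_{(6)},
\]
and $a$ has the stated support. Moreover,
\begin{equation}
 E=T+\sum_jS_j\bigl(\delta^{-1}gG_j\,u\otimes u\bigr),
 \label{eq:near}
\end{equation}
where $T=a(K)\beta(|t|)P\hat f(k)$ on the chosen sheet and zero on the other. The terms in parentheses have $\|\cdot\|_{(3)}$ norm at most $C\delta^{-1}\|E\|_{(6)}$.

\emph{Completing the probe.} Exchange swaps the sheets, and the probe is invariant under $\mathcal P$. Hence $T+\mathcal PT=a\beta(|t|)P\hat f$ on both sheets. Since $\kappa=1$ on the support of this function,
\begin{equation}
 a\kappa\hat f-T-\mathcal PT=\sum_jS_j\bigl(a\,\mathcal N_j\kappa\hat f\bigr),\qquad
 \mathcal N_j=S_j\varrho^{-2}[1-\beta(|t|)P].
 \label{eq:far}
\end{equation}
The multiplier $\mathcal N_j$ is smooth. By Eq.~\eqref{eq:ds}, on the support of $a\kappa$,
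\[
 |\tp^\alpha\mathcal N_j|\leq C(\delta+|s|+|s'|)^{-1}.
\]

Fix $K$ in the support of $a$. Then $|K|\asymp1$ and $b=1-|K|^2/4\asymp\varphi^2$. We have
\begin{equation}
 |p|^2-|q|^2=2K\cdot k,\qquad|p|^2+|q|^2-2=2(|k|^2-b).
 \label{eq:kin}
\end{equation}
Let $k',k''$ be the components of $k$ along and across $K$. These identities imply
\[
 |s|+|s'|\geq c\min\bigl\{1,\ |k'|+\varphi\bigl||k''|-\sqrt b\bigr|\bigr\}.
\]
For a narrow cell, $\kappa\hat f$ and its $\tp$ derivatives are $O(\varphi)$ and supported in $|k|\leq2C_0\varphi$. For a wide cell they are bounded and square integrable, because $f$ is bounded with compact support. In both cases,
\[
 \int\frac{|\tp^\alpha(\kappa\hat f)|^2\,\dd k}{(\delta+|s|+|s'|)^2}\leq C\varphi\lambda .
\]
The Leibniz rule now gives
\[
 \|a\mathcal N_j\kappa\hat f\|_{(3)}\leq C(\varphi\lambda)^{1/2}\|a\|_{(3)}\leq C\delta^{-1}\lambda^{1/2}\|E\|_{(6)} .
\]
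Equation~\eqref{eq:near}, its exchanged copy, and Eq.~\eqref{eq:far} prove Eqs.~\eqref{eq:decomp} and \eqref{eq:bounds}. For narrow cells, all terms are supported where $|K/2-e|\leq3\varphi$ and $|k|\leq2C_0\varphi$, which gives the stated support of $F_j$. \qed

\section{Short distances and the Pauli principle}
\label{app:pauli}

We prove Lemma~\ref{lem:pauli}. Let $\Phi(x,y,\mathbf y)$ be antisymmetric in its last $N-1$ particles, where $\mathbf y$ lists particles $3,\ldots,N$. Let $\mathcal M(K,k)$ be a vector-valued symbol with position kernel $\check{\mathcal M}(x,y)$. No orbital has occupation above one, so for fixed $x$ and $X$,
\[
 \sqrt{N-1}\,\Bigl\|\int\check{\mathcal M}(x-X,y-X)^\dagger\Phi(x,y,\cdot)\,\dd y\Bigr\|_2
 \leq C\|\check{\mathcal M}(x-X,\cdot)\|_2\,\|\Phi(x,\cdot,\cdot)\|_2 .
\]
Integrate over $x$, apply Young's inequality, and take the Fourier transform in $X$. The result is
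\begin{equation}
 (N-1)\Bigl\|\int\mathcal M^\dagger\Phi\,\dd k\Bigr\|^2\leq C\|\check{\mathcal M}\|_{L^1_xL^2_y}^2\|\Phi\|^2 .
 \label{eq:pauli}
\end{equation}
The same estimate holds with particles $1$ and $2$ interchanged.

Assume $C_0\varphi_0\leq1/100$, and let $R_1$ be the largest number of the form $2^jC_0\varphi$ that does not exceed $1/100$. Then
\[
 \kappa=1-\sum_R\beta_R-\beta_\infty,\qquad
 \beta_R=\beta\Bigl(\frac{|k|}{2R}\Bigr)-\beta\Bigl(\frac{|k|}R\Bigr),\qquad
 \beta_\infty=1-\beta\Bigl(\frac{|k|}{R_1}\Bigr),
\]
where $R=C_0\varphi,2C_0\varphi,\ldots,R_1/2$. We estimate the contribution of each term to $\sqrt{N(N-1)}\,\|\mathcal A_{12}\Psi\|$. The term $1$ contributes at most $C\langle H\rangle^{1/2}$, by the Cauchy--Schwarz inequality and $|f|\leq Cv$.

For $\beta_R$, take $O(1/R)$ equally spaced unit vectors $e$, with spacing at most $c_1R/2$, and put
\[
 \zeta_e(K)=\beta\Bigl(\frac{|K\cdot e-2|}{c_1R^2}\Bigr)\beta\Bigl(\frac{|K\cdot e^\perp|}{c_1R}\Bigr).
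\]
On the support of $\zeta_e\beta_R$ we have $R\leq|k|\leq4R$. Equation~\eqref{eq:kin} becomes
\[
 |p|^2-|q|^2=4k\cdot e+O(c_1R^2),\qquad|p|^2+|q|^2-2=2|k|^2+O(c_1R^2).
\]
We fix $c_1$ small enough that this implies $|s|+|s'|\geq c(R^2+|k\cdot e|)$. We then fix $C_0\geq4$ with $C_0^{-2}\leq c_1/2$. The sets $\{\zeta_e=1\}$ now cover $0\leq2-|K|\leq\varphi^2$.

Put $\mathcal M_j=\zeta_e\beta_RS_j\varrho^{-2}\hat f$. By Eq.~\eqref{eq:divide}, where $\zeta_e=1$,
\[
 \int\beta_R\hat f^\dagger\Psi\,\dd k=\sum_j\int\mathcal M_j^\dagger S_j\Psi\,\dd k .
\]
Since $\hat f(0)=0$, the symbol $\mathcal M_j$ is bounded by $CR/(R^2+|k\cdot e|)$. The same holds for all its derivatives with respect to $R^2\partial_\parallel$ and $R\partial_\perp$, because such derivatives of $s$ and $s'$ are $O(R^2)$. The $K$ support has area $O(R^3)$, so these functions have $L^2$ norm $O(R^2)$. The Cauchy--Schwarz inequality with the weight $(1+R^2|x_\parallel|+R|x_\perp|)^2$ gives
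\[
 \|\check{\mathcal M}_j\|_{L^1_xL^2_y}\leq CR^{-3/2}R^2=CR^{1/2},
\]
and likewise with $x$ and $y$ interchanged.

The symbol $\mathcal M_j$ is supported where both momenta are within $10R$ of $e$. We may therefore apply Eq.~\eqref{eq:pauli} to $S_j\Psi$ with particle $j$ projected onto these momenta. The projections have bounded overlap as $e$ varies. Summing squared norms over $e$ shows that $\beta_R$ contributes at most $CR^{1/2}\langle H\rangle^{1/2}$. The sum over $R$ is at most $C\langle H\rangle^{1/2}$.

For $\beta_\infty$, use the single cutoff $\zeta(K)=\beta(||K|-2|/(c_1R_1^2))$. Equation~\eqref{eq:kin} gives $\varrho\geq c$ on the support of $\zeta\beta_\infty$. Since $\hat f\in H^2$, the symbols $\zeta\beta_\infty S_j\varrho^{-2}\hat f$ are bounded in $H^2(\R^4)$. Their kernels therefore have bounded $L^1L^2$ norms. Equation~\eqref{eq:pauli} bounds this last contribution by $C\langle H\rangle^{1/2}$. \qed

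\section{Trial states}
\label{app:trial}

These constructions adapt the Fermi patches and anisotropic crystals of Ref.~\cite{BRK}.

\emph{Fermions.} Choose a real $W\in C_c^\infty((-1,1)^2)$ with $\sum_{z\in\mathbb Z^2}W(x-z)^2=1$. The orbitals
\[
 \psi_p(x)=\frac2LW(2x/L)\,\ee^{\ii p\cdot x}u(p),\qquad p\in\frac{4\pi}L\mathbb Z^2\setminus\{0\},
\]
are orthonormal and supported in the box. The patch $||p|-1|\leq50n^{3/4}$, $|\theta(p)|\leq n^{1/4}$ has area $200n>16\pi^2n$. For large $L$ it contains at least $N$ allowed momenta. Form a Slater determinant from $N$ of them.

Each orbital has kinetic energy at most $C(n^{3/2}+L^{-2})$. Any two occupied momenta satisfy $|p-q|\leq Cn^{1/4}$, so the pair density obeys
\[
 \frac12\sum_{p,q}|\psi_p(x)\otimes\psi_q(y)-\psi_q(x)\otimes\psi_p(y)|^2\leq Cn^{5/2}(1+|x-y|)^2 .
\]
The interaction energy is at most $CL^2n^{5/2}$. Hence $E_F\leq CNn^{3/2}$ for large $L$.

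\emph{Bosons.} Put $a_0=n^{-1/3}/2$. For large $L$ the box contains $N$ disjoint rectangles of size $a_0^2\times a_0$, with the long side along $e=(1,0)$. In the central half of each, place a normalized, rescaled smooth bump multiplied by $\ee^{\ii e\cdot x}$. This orbital $\phi$ satisfies $\|(|p|^2-1)\phi\|^2\leq Ca_0^{-4}$, which bounds both scalar kinetic energies.

In the Rashba model use $(D+1)\phi\,u(e)$. It has the same support, its norm tends to two as $n\to0$, and $(D-1)(D+1)=|p|^2-1$. For small $n$, different supports are farther apart than the range of $v$. The symmetrized product therefore has no interaction energy, and $E_B\leq CNn^{4/3}$.

\end{document}
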